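# On the Discrepancy of the Least Squares and Chi Squares Procedures in the Pairwise Comparisons Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eigenvector Method is known to reproduce every entry of a reciprocal pairwise comparisons matrix within the factor $t=1/(1-\mathcal K)$, where $\mathcal K$ is Koczkodaj's inconsistency index. This article determines the corresponding factors for the Least Squares Method and the Chi Squares Method, for reciprocal matrices with unrestricted positive entries.

For every least squares minimizer the factor is $t^2$, and it cannot be improved for any size $n\ge4$. For the Chi Squares Method the best factor valid for all sizes has a phase transition. It equals $t^2$ exactly when $\mathcal K\le\mathcal K^*$, where $0.826<\mathcal K^*<0.889$ (numerically $\mathcal K^*\approx0.871$). Above this threshold it is given by an explicit variational formula and grows like $t^3/(4\ln t)$. Consequently both procedures follow the inconsistency with estimates independent of $n$. Conditions of order preservation are also derived.

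## 1 Introduction

In the pairwise comparisons (PC) method experts estimate the ratios between the weights of $n$ concepts, and a priority deriving procedure turns these estimates into a ranking. The classical procedures include the Eigenvector Method [11], the Geometric Mean Method, the Least Squares Method and the Chi Squares Method [5, 6].

Kułakowski [8] proposed to assess a procedure by comparing the inconsistency of its input with the discrepancy of its output. He measured the former by Koczkodaj's index $\mathcal K$ [7] and the latter by the largest relative error $\mathcal D$ of a single judgment. For the Eigenvector Method he proved
$$1+\mathcal D\le t,\qquad t=\frac1{1-\mathcal K},\tag{1}$$
whatever the number of concepts. Kułakowski, Mazurek, Ramík and Soltys [9] proved (1) for the Geometric Mean Method. They also asked whether other procedures have similar guarantees of order preservation.

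The Least Squares and Chi Squares Methods are named in [8] but not analysed there, and the proofs of (1) do not apply to them. The substitution $m_{ij}\mapsto m_{ij}x_i/x_j$ changes neither $\mathcal K$ nor the errors of the eigenvector and the geometric mean. It does change the errors of these two methods, which attend mostly to the largest entries and may almost ignore the others. It is therefore unclear whether their discrepancy can be bounded by $\mathcal K$ alone.

The closest earlier results known to us concern efficient weight vectors. Least squares rankings are efficient, and efficient vectors are characterized by a strongly connected digraph [2]. This bounds their ratios by products along paths (see [4] for exact bounds) and gives $1+\mathcal D\le t^{\,n-2}$. We know of no earlier bound independent of $n$ for either method.

We ask what the exact counterpart of (1) is for these two procedures.

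- For the Least Squares Method it is $1+\mathcal D\le t^2$, sharp for every $n\geq4$ (Sec. 4).
- For the Chi Squares Method the same bound is valid and sharp up to a threshold $\mathcal K^*$. Beyond the threshold it fails for suitable matrices, and we determine the exact supremum over all sizes (Sec. 5).

Both results start from a common system of balance equations (Sec. 3). Their consequences for inconsistency reduction and order preservation are given in Sec. 6.

## 2 Preliminaries

### 2.1 Inconsistency and discrepancy

A *PC matrix* is a positive matrix $M=[m_{ij}]$ of size $n\ge3$ with $m_{ij}m_{ji}=1$. A *ranking* is a positive vector $\mu$, considered up to a scalar factor.

**Definition 1** ([7, 8]). Koczkodaj's index and the global ranking discrepancy are
$$\mathcal K(M)=1-\frac1{t(M)},\quad\text{where}\quad t(M)=\max_{i,j,k}\frac{m_{ij}}{m_{ik}m_{kj}},$$
$$\mathcal D(M,\mu)=\max_{i,j}\,m_{ij}\frac{\mu_j}{\mu_i}-1 .$$

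We write $t$ for $t(M)$. The matrix is consistent exactly when $t=1$.

### 2.2 The two procedures

**Definition 2** ([5, 6]). A *least squares ranking* and a *chi squares ranking* of $M$ are global minimizers of, respectively,
$$\sum_{i,j}\Big(m_{ij}-\frac{\mu_i}{\mu_j}\Big)^2\qquad\text{and}\qquad\sum_{i,j}\frac{(m_{ij}-\mu_i/\mu_j)^2}{\mu_i/\mu_j}.$$

Both sums tend to infinity when some ratio $\mu_i/\mu_j$ does, so minimizers exist. The first sum may have several minimizers, and our results hold for each of them. The second equals $\sum_{i,j}(1+m_{ij}^2)\mu_j/\mu_i$ plus a constant. It is strictly convex in $\ln\mu$ modulo constants, so the chi squares ranking is unique.

For a consistent matrix both procedures give $\mathcal D=0$. In Secs. 3–5 we therefore assume $t>1$.

## 3 Balance equations

Let $E=[e_{jk}]$ be a PC matrix and let $p,q$ be positive probability vectors. Put
$$A_i=\sum_k e_{ik}q_k,\qquad B_i=\sum_j p_je_{ji},\qquad Z_i=A_iB_i .$$

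**Definition 3.** The triple $(E,p,q)$ is *balanced at level* $s>1$ if $t(E)\le s$ and
$$p_i(A_i-1)=q_i(B_i-1)\qquad\text{for all }i.\tag{2}$$

**Lemma 1.** *A stationary point $\mu$ of either objective gives a balanced triple, as follows.*

| Method | $e_{jk}$ | $p_j\propto$ | $q_j\propto$ | $s$ |
|---|---|---|---|---|
| Least Squares | $m_{jk}\mu_k/\mu_j$ | $\mu_j^{2}$ | $\mu_j^{-2}$ | $t$ |
| Chi Squares | $(m_{jk}\mu_k/\mu_j)^2$ | $\mu_j$ | $\mu_j^{-1}$ | $t^2$ |

*Proof.* The weights cancel in triads, so $t(E)=s$. In both cases the derivative of the $(j,k)$ term with respect to $\ln(\mu_j/\mu_k)$ is $-c\,p_jq_k(e_{jk}-1)$, with $c>0$ independent of $j,k$. Setting the derivative of the sum with respect to $\ln\mu_i$ to zero gives (2). ∎

In the rest of this section $(E,p,q)$ is balanced at level $s$. Multiplying (2) by arbitrary numbers $h_i$ and summing gives
$$\sum_{j,k}p_jq_k(e_{jk}-1)(h_j-h_k)=0.\tag{3}$$

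**Lemma 2.** *For every $i$ we have $Z_i\ge1/s$. If $s\le4$, then also $Z_i\le s$.*

*Proof.* Take $h_j=\ln e_{ji}$ in (3). For a pair $(j,k)$ write $e=e_{jk}$ and $r=e_{ji}e_{ik}$, so that $r/s\le e\le rs$ and $h_j-h_k=\ln r$. With respect to the weights $p_jq_k$, the mean of $r$ is $Z_i$ and the mean of $(e-1)\ln r$ is $0$. It thus suffices to prove
$$(e-1)\ln r\ge(1-sr)\ln s,\tag{4}$$
$$(e-1)\ln r\ge(r/s-1)\ln s\qquad\text{if }s\le4.\tag{5}$$

Consider (4). For $r\le1$ the left side is at least $(sr-1)\ln r$, and $(sr-1)\ln(sr)\ge0$. For $1\le r\le s$ it is at least $(1/s-1)\ln s\ge(1-sr)\ln s$. For $r\ge s$ it is nonnegative.

Consider (5). For $r\ge1$ the left side is at least $(r/s-1)\ln r$, and $(r/s-1)\ln(r/s)\ge0$. For $r\le1/s$ it is nonnegative. For $r=s^{-\theta}$ with $0\le\theta\le1$, it is at least $-\theta(s^{1-\theta}-1)\ln s$, and
$$\theta(s^{1-\theta}-1)\le\theta(1-\theta)(s-1)\le\frac{s-1}4\le1-\frac1s\le1-\frac rs .\qquad∎$$

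**Lemma 3.** *For all $i,j$ we have $e_{ij}<s\max\{s,Z_i\}$.*

*Proof.* We may assume $x=e_{ij}\ge s$. We have $e_{ik}\ge(x/s)e_{jk}$, strictly for $k=j$, and $e_{kj}\ge(x/s)e_{ki}$, strictly for $k=i$. Hence
$$A_i>(x/s)A_j,\qquad B_j>(x/s)B_i .$$
By (2), $A_k-1$ and $B_k-1$ have the same sign for every $k$.

If $A_j\ge1$, then $A_i>x/s\ge1$. So $B_i>1$ and $Z_i>x/s$.

If $A_j<1$, then $B_j<1$, so $B_i<s/x\le1$ and $A_i<1$. Thus $Z_i<s/x$, and Lemma 2 gives $x<s^2$. ∎

It remains to bound $Z_i$ from above. Fix $i$, write $Z=Z_i$, and define probability vectors
$$\hat p_j=\frac{p_je_{ji}}{B_i},\qquad\hat q_j=\frac{e_{ij}q_j}{A_i}.\qquad\text{They satisfy}\quad p_jq_j=Z\hat p_j\hat q_j .\tag{6}$$
For a set $U$ of indices with complement $\bar U$, let $p(U)=\sum_{j\in U}p_j$, and similarly for the other vectors. Put
$$F(U)=\sum_{j\in U,\,k\in\bar U}p_je_{jk}q_k .$$
Equation (3) for the indicator function of $U$, and the bound $t(E)\le s$, give respectively
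$$F(U)-p(U)q(\bar U)=F(\bar U)-p(\bar U)q(U),\tag{7}$$
$$\frac Zs\,\hat p(U)\hat q(\bar U)\le F(U)\le Zs\,\hat p(U)\hat q(\bar U).\tag{8}$$

## 4 Properties of the Least Squares Method

For $s>4$ we use minimality, and not just stationarity.

**Lemma 4.** *For the triple of a least squares ranking, $Z_i\le s$ for every $i$.*

*Proof.* By Lemma 2 we may assume $s>4$, and hence also $Z=Z_i\ge4$.

Let $U$ be a nonempty proper set of indices. Put $a=p(U)q(\bar U)$ and $b=p(\bar U)q(U)$, and let $\omega$ be the common value in (7). Multiply the weights in $U$ by $y>0$. Up to a positive constant factor, the objective changes by
$$a(y^2-1)-2(a+\omega)(y-1)+b(y^{-2}-1)-2(b+\omega)(y^{-1}-1)=\frac{(y-1)^2}{y}\Big(ay+\frac by-2\omega\Big).$$
This is nonnegative for all $y$, so $\omega\le\sqrt{ab}$. By the Cauchy–Schwarz inequality $\sqrt a+\sqrt b\le1$. Therefore
$$F(U)=a+\omega\le\sqrt a\,(\sqrt a+\sqrt b)\le\sqrt{p(U)q(\bar U)}.\tag{9}$$

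Now choose $U=\{j:\hat q_j\le q_j/2\}$. By (6) and $Z\ge4$, we have $\hat p_j\le p_j/2$ for $j\notin U$. Hence
$$\hat p(U)\ge\frac{1+p(U)}2\ge\sqrt{p(U)},\qquad\hat q(\bar U)\ge\frac{1+q(\bar U)}2\ge\sqrt{q(\bar U)} .$$
In particular $U$ is nonempty and proper. By (8), $F(U)\ge(Z/s)\sqrt{p(U)q(\bar U)}$. Comparison with (9) gives $Z\le s$. ∎

The next family shows sharpness for both procedures. Let
$$R=[r_{jk}]=\begin{pmatrix}0&-1&1&0&0&0\\1&0&1&2&0&0\\-1&-1&0&0&-2&0\\0&-2&0&0&-1&-1\\0&0&2&1&0&1\\0&0&0&1&-1&0\end{pmatrix}.$$
This matrix is skew-symmetric, and $r_{ij}+r_{jk}-r_{ik}=\pm1$ for each of the twenty triads $i<j<k$. Fix $c\ge1$ and define $M_N$ by
$$m_{jk}=t^{\,r_{jk}}\frac{x_j}{x_k},\qquad x=(N^2,\ N,\ cN,\ N^{-1},\ N^{-1},\ N^{-2}).\tag{10}$$
For size $5$ delete concept 5. For size $4$ delete concepts 3 and 5. For sizes above $6$ add copies of concept 2, with judgment $1$ between copies. In all cases $t(M_N)=t$.

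**Lemma 5.** *Fix the size and one of the two objectives. Suppose that $\mu^{(N)}$ is a stationary point for $M_N$ and that $\mathcal D(M_N,\mu^{(N)})$ is bounded as $N\to\infty$. Then the numbers $y_j=\mu^{(N)}_j/x_j$ satisfy $y_j/y_k\to1$ for all $j,k$.*

*Proof.* The ratios $y_j/y_k$ and the entries of $E$ are bounded. Therefore $p_1\to1$ and $q_6\to1$.

For concepts $1,2,3$ and the copies we have $q_i/p_i\to0$, so (2) gives $A_i\to1$. Since $q_6\to1$, this means $e_{i6}\to1$. As $r_{i6}=0$, we obtain $y_i/y_6\to1$.

For concepts $4,5$ we have $p_i/q_i\to0$. In the same way $B_i\to1$, $e_{1i}\to1$ and $y_i/y_1\to1$. ∎

**Theorem 1.** *Every least squares ranking $\mu$ of an inconsistent PC matrix $M$ satisfies*
$$1+\mathcal D(M,\mu)<\frac1{(1-\mathcal K(M))^2}.$$
*For every fixed $n\ge4$ and every fixed value of $\mathcal K$ in $(0,1)$, the right side is the supremum of the left side.*

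*Proof.* The inequality follows from Lemmas 1, 3 and 4. Lemma 5 then applies to (10) and gives $m_{24}\mu_4/\mu_2\to t^2$. ∎

## 5 Properties of the Chi Squares Method

The chi squares objective is convex, so minimality adds nothing to (2). We must find how large $Z_i$ can be in an arbitrary balanced triple.

### 5.1 The exact bound

For $s>1$ put $d=s-1/s$. For $1\le\gamma\le\sqrt z$ put
$$\Lambda_s(\gamma,z)=2\gamma\ln s+\int_{\gamma^2}^{z}\frac{\sqrt{(w-1)(w-\gamma^2)}}{w}\,dw .$$

**Definition 4.** Let $\zeta(s)$ be the largest $z\ge1$ such that $\Lambda_s(\gamma,z)\le d$ for some $\gamma\in[1,\sqrt z]$.

The pair $\gamma=\sqrt z=d/(2\ln s)\ge1$ is admissible. The integrand is at least $1-\gamma^2/w$, so
$$\Lambda_s(\gamma,z)\ \ge\ 2\gamma\ln s+z-\gamma^2-\gamma^2\ln(z/\gamma^2)\ \ge\ 2\gamma\ln s+(\sqrt z-\gamma)^2.\tag{11}$$
Admissible pairs thus satisfy $\sqrt z\le\gamma+\sqrt{d-2\gamma\ln s}$. Maximizing over $\gamma$ shows that $\zeta(s)$ exists and that
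$$\frac d{2\ln s}\le\sqrt{\zeta(s)}\le\frac d{2\ln s}+\frac{\ln s}2.\tag{12}$$
We also note that
$$1\le z<\zeta(s)\quad\Longrightarrow\quad\Lambda_s(\gamma,z)<d\ \text{ for some }\gamma\in[1,\sqrt z].\tag{13}$$
Indeed, if $\gamma_0$ is admissible for $\zeta(s)$, take $\gamma=\min\{\gamma_0,\sqrt z\}$.

The next proof converts the balance equations into a shortest path problem. Its last step is the classical argument behind Clairaut's relation for geodesics on a surface of revolution. The two cases there resemble the catenoid and the Goldschmidt solution of the minimal surface problem [3].

**Lemma 6.** *In every triple balanced at level $s$, we have $Z_i\le\max\{s,\zeta(s)\}$.*

*Proof.* **Step 1: a polygon.** Use the notation (6). Renumber the indices so that $\psi_j=\frac12\ln(\hat q_j/\hat p_j)$ is nondecreasing. For $j=0,\dots,n$ let $U_j=\{1,\dots,j\}$ and
$$u_j=\sqrt Z\,\big(s-d\,\hat p(U_j)\big),\qquad v_j=\sqrt Z\,\big(s^{-1}+d\,\hat q(U_j)\big),\tag{14}$$
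$$W_j=u_jv_j,\qquad\varphi_j=\tfrac12\ln(v_j/u_j),\qquad S_j=Z-d\,\big(p(U_j)-q(U_j)\big).$$
Then $u_j,v_j>0$, $\;S_0=S_n=W_0=W_n=Z$, and $\varphi_n-\varphi_0=2\ln s$. Expanding the product gives
$$Z\Big(\frac1s\,\hat p(U_j)\hat q(\bar U_j)-s\,\hat p(\bar U_j)\hat q(U_j)\Big)=\frac{Z-u_jv_j}{d}.\tag{15}$$
By (7), $p(U)-q(U)=F(U)-F(\bar U)$. Hence (8) and (15) give $S_j\le W_j$.

Put $\ell_j=d\sqrt{p_jq_j}$, $x_0=0$ and $x_j=\ell_1+\dots+\ell_j$. By (6),
$$u_{j-1}-u_j=\ell_j\exp(-\psi_j),\qquad v_j-v_{j-1}=\ell_j\exp(\psi_j).\tag{16}$$
Also
$$\sum_j\sqrt{\ell_j^2+\tfrac14(S_j-S_{j-1})^2}=\frac d2\sum_j(p_j+q_j)=d.\tag{17}$$

Let $f$ be the greatest convex function on $[0,x_n]$ with $f(x_j)\le W_j$ for all $j$. It is positive and piecewise linear. Its breakpoints and endpoints are among the $x_j$, and $f(x_j)=W_j$ at each of them. Write $y=f'/2$.

**Step 2: length.** We claim that
$$\int_0^{x_n}\sqrt{1+y^2}\,dx\le d.\tag{18}$$
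Let $y_j$ be the value of $y$ on $(x_{j-1},x_j)$. Put $\theta_j=y_j/\sqrt{1+y_j^2}$ and $\delta_j=f(x_j)-S_j$. By the Cauchy–Schwarz inequality, the $j$th term of (17) is at least
$$\frac{\ell_j+\frac12y_j(S_j-S_{j-1})}{\sqrt{1+y_j^2}}=\ell_j\sqrt{1+y_j^2}-\tfrac12\theta_j(\delta_j-\delta_{j-1}).$$
Since $\delta_0=\delta_n=0$, the correction terms sum to $\frac12\sum_{j=1}^{n-1}(\theta_{j+1}-\theta_j)\delta_j$. The difference $\theta_{j+1}-\theta_j$ is nonnegative and vanishes except at breakpoints, where $\delta_j=W_j-S_j\ge0$. This proves (18).

**Step 3: angle.** We claim that
$$2\ln s\le\int_0^{x_n}\frac{\sqrt{f+y^2}}{f}\,dx.\tag{19}$$
We have $\frac12\big(u\exp\psi-v\exp(-\psi)\big)=\sqrt{uv}\,\sinh\big(\psi-\frac12\ln(v/u)\big)$. So (16) allows us to define
$$\xi_j=x_{j-1}+\sqrt{W_{j-1}}\sinh(\psi_j-\varphi_{j-1})=x_j+\sqrt{W_j}\sinh(\psi_j-\varphi_j).\tag{20}$$
Since $\psi_j\le\psi_{j+1}$, we have $\xi_j\le\xi_{j+1}$. From (16) we also get
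$$\xi_j=\frac{x_{j-1}+x_j}2+\frac{W_j-W_{j-1}}{2\ell_j}.\tag{21}$$

Let $[x_k,x_l]$ be a maximal interval on which $f$ is linear, so that $y$ is constant on it. We have $W_j\ge f(x_j)$, with equality for $j=k,l$. Hence (21) gives $\xi_{k+1}\ge x_k+y$ and $\xi_l\le x_l+y$. The numbers
$$\eta_k=x_k+y,\qquad\eta_j=\xi_j\quad(k<j\le l),\qquad\eta_{l+1}=x_l+y$$
are therefore nondecreasing. By (20), the following sum telescopes:
$$\sum_{j=k}^{l}\int_{\eta_j}^{\eta_{j+1}}\frac{d\xi}{\sqrt{W_j+(\xi-x_j)^2}}=\varphi_l-\varphi_k+\operatorname{arsinh}\frac y{\sqrt{W_l}}-\operatorname{arsinh}\frac y{\sqrt{W_k}}.\tag{22}$$
In these integrals $\xi-y\in[x_k,x_l]$, and
$$W_j+(\xi-x_j)^2\ge f(x_j)+2y(\xi-x_j)-y^2=f(\xi-y)+y^2 .$$
So the left side of (22) is at most $\int_{x_k}^{x_l}(f+y^2)^{-1/2}dx$. Moreover
$$\operatorname{arsinh}\frac y{\sqrt{W_k}}-\operatorname{arsinh}\frac y{\sqrt{W_l}}=\int_{x_k}^{x_l}\frac{y^2\,dx}{f\sqrt{f+y^2}} .$$
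Together these give $\varphi_l-\varphi_k\le\int_{x_k}^{x_l}f^{-1}\sqrt{f+y^2}\,dx$. Summing over the linear pieces proves (19).

**Step 4: conclusion.** Let $\rho=\min f$. The function $f$ descends from $Z$ to $\rho$ and returns to $Z$, and $|y|\,dx=\frac12|df|$.

Suppose that $\rho\ge1$, and put $\gamma=\sqrt\rho$. We have
$$1+y^2=\frac{f+y^2}f+\frac{(f-1)y^2}f .$$
The Cauchy–Schwarz inequality with the unit vector $\big(\gamma/\sqrt f,\sqrt{1-\gamma^2/f}\,\big)$ gives
$$\sqrt{1+y^2}\ge\gamma\,\frac{\sqrt{f+y^2}}f+\frac{\sqrt{(f-1)(f-\gamma^2)}}f\,|y| .$$
Integrating and using (18) and (19), we obtain $d\ge\Lambda_s(\gamma,Z)$. Thus $Z\le\zeta(s)$.

Suppose that $\rho<1$. Then $f\ge\rho\ge\rho^2$, so
$$\sqrt{1+y^2}-|y|=\frac1{\sqrt{1+y^2}+|y|}\ge\frac\rho{\sqrt{f+y^2}+|y|}=\rho\,\frac{\sqrt{f+y^2}-|y|}f .$$
Integrating, and using $\ln x\ge1-1/x$, we obtain
$$d\ge Z-\rho+\rho\ln\frac{\rho s^2}Z\ge Z-\frac Z{s^2}=\frac{Zd}s .$$
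Thus $Z\le s$. ∎

The second alternative in Lemma 6 really occurs.

**Lemma 7.** *Let $t>1$, $s=t^2$ and $s<z<\zeta(s)$. There is a PC matrix $M$ with $t(M)=t$ whose chi squares ranking satisfies $1+\mathcal D>t\sqrt z$.*

*Proof.* **Step 1: a short curve.** Let $\gamma$ minimize $\Lambda_s(\cdot,z)$ on $[1,\sqrt z]$. By (13) the minimum is less than $d$. We have $\gamma\ne1$, because
$$\Lambda_s(1,z)=2\ln s+z-1-\ln z>\ln s+s-1>d .$$
Next,
$$\partial_\gamma\Lambda_s=2\ln s-2\phi(z),\qquad\text{where}\quad\phi(w)=\frac\gamma2\int_{\gamma^2}^{w}\sqrt{\frac{x-1}{x-\gamma^2}}\,\frac{dx}x .\tag{23}$$
This derivative is positive near $\gamma=\sqrt z$. So the minimizer is interior, and $\phi(z)=\ln s$.

Consider the curve $(u,v)=\sqrt w\,\big(\exp\phi(w),\exp(-\phi(w))\big)$ with $w$ decreasing from $z$ to $\gamma^2$, followed by its mirror image in the line $u=v$. It runs from $\sqrt z\,(s,1/s)$ to $\sqrt z\,(1/s,s)$. It is $C^1$ in the parameter $\tau$ given by $w=\gamma^2+\tau^2$.

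Since $2w\phi'(w)>1$, along the curve $u$ strictly decreases and $v$ strictly increases. As $uv=w$ and $|du\,dv|=\big(w\phi'^2-\frac1{4w}\big)dw^2$, we get
$$\int\sqrt{|du\,dv|+\tfrac14(dw)^2}=\int_{\gamma^2}^z\sqrt{\frac{w-1}{w-\gamma^2}}\,dw=\Lambda_s(\gamma,z)<d.\tag{24}$$
The second equality uses $\phi(z)=\ln s$.

Hence a fine enough inscribed polygon $(u_j,v_j)_{j=0}^m$ satisfies
$$\sum_j\sqrt{|\Delta u_j|\,\Delta v_j+\tfrac14\big(\Delta(uv)_j\big)^2}<d,$$
where $\Delta$ denotes the increment from $j-1$ to $j$. Dilate the polygon by $\sqrt{Z/z}$, with $Z>z$ chosen so that this sum equals $d$.

**Step 2: a balanced triple.** Define positive probability vectors $\hat p,\hat q$ by (14). Define $p_j,q_j>0$ by
$$p_jq_j=Z\hat p_j\hat q_j,\qquad d\,(q_j-p_j)=\Delta(uv)_j .$$
Then $\sum(q_j-p_j)=0$, and $\sum(p_j+q_j)=2$ by the choice of $Z$. So $p$ and $q$ are probability vectors. Put
$$g_j=\sqrt Z\,\frac{\hat q_j}{q_j}=\frac{p_j}{\sqrt Z\,\hat p_j},\qquad e_{jk}=s^{\operatorname{sgn}(j-k)}\,\frac{g_k}{g_j}.$$
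Then $p_je_{jk}q_k=Zs^{\operatorname{sgn}(j-k)}\hat p_j\hat q_k$. By (15),
$$F(U_j)-F(\bar U_j)=\frac{Z-u_jv_j}d=p(U_j)-q(U_j)\qquad\text{for all }j.$$
The left side equals $\sum_{i\le j}(p_iA_i-q_iB_i)$, so (2) holds.

Add two indices $a,b$ and extend $E$ reciprocally by
$$e_{ak}=g_k/\sqrt Z,\qquad e_{bk}=\sqrt Z\,g_k\quad(k\le m),\qquad e_{ba}=sZ .$$
Every triad of distinct indices has ratio $s^{\pm1}$, and
$$\sum_{k\le m}e_{ak}q_k=\sum_{j\le m}p_je_{jb}=1.\tag{25}$$

**Step 3: the matrix.** Take $\lceil N\sqrt{p_jq_j}\,\rceil$ copies of each index $j\le m$, and one copy each of $a$ and $b$. Put
$$x_j=\sqrt{p_j/q_j},\qquad x_a=\sqrt N,\qquad x_b=1/\sqrt N,\qquad m_{jk}=\sqrt{e_{jk}}\;x_j/x_k .$$
This matrix has $t(M)=t$.

By uniqueness, its chi squares ranking gives equal weights to copies. Write these weights as $\mu_j=x_jy_j$, with $y_1=1$. By Lemmas 3 and 6, the $y_j$ stay in a compact subset of $(0,\infty)$. Pass to a convergent subsequence as $N\to\infty$.

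For $i\le m$ the concepts $a,b$ contribute only $O(\sqrt N)$ to the stationarity equation, whose other terms have order $N$. In the limit,
$$p_i\sum_{k\le m}q_k\Big(e_{ik}\frac{y_k}{y_i}-\frac{y_i}{y_k}\Big)=q_i\sum_{j\le m}p_j\Big(e_{ji}\frac{y_i}{y_j}-\frac{y_j}{y_i}\Big).$$
These are the stationarity equations of $\sum_{j,k\le m}p_jq_k(e_{jk}y_k/y_j+y_j/y_k)$, which is strictly convex in $\ln y$ modulo constants. By (2) the constant vector solves them. So the limits are $y_1=\dots=y_m=1$.

The equations for $a$ and $b$, divided by $N^{3/2}$, then tend to
$$\sum_{k\le m}q_k\Big(\frac{e_{ak}}{y_a}-y_a\Big)=0,\qquad\sum_{j\le m}p_j\Big(e_{jb}\,y_b-\frac1{y_b}\Big)=0 .$$
By (25), $y_a=y_b=1$. Therefore $m_{ba}\mu_a/\mu_b\to\sqrt{sZ}>t\sqrt z$. ∎

**Theorem 2.** *The chi squares ranking $\mu$ of an inconsistent PC matrix $M$ satisfies*
$$1+\mathcal D(M,\mu)<\Phi(t):=\max\Big\{t^2,\ t\sqrt{\zeta(t^2)}\Big\}.$$
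*For each $t>1$, the value $\Phi(t)$ is the supremum of the left side over PC matrices of all sizes with $t(M)=t$. The value $t^2$ is approached in every fixed size $n\ge4$.*

*Proof.* Lemmas 1, 3 and 6 give $(1+\mathcal D)^2<s\max\{s,\zeta(s)\}$ with $s=t^2$. This is the stated bound. Lemma 5 shows that $t^2$ is approached. If $\zeta(s)>s$, Lemma 7 shows that $t\sqrt{\zeta(s)}$ is approached. ∎

### 5.2 The threshold

**Theorem 3.** *There is a number $s^*$ with $\exp(3.5)\le s^*<81$ such that $\zeta(s)>s$ if and only if $s>s^*$. Hence $\Phi(t)=t^2$ if and only if*
$$\mathcal K\le\mathcal K^*:=1-1/\sqrt{s^*},$$
*and $0.826<\mathcal K^*<0.889$. As $t\to\infty$, $\ \Phi(t)\sim t^3/(4\ln t)$.*

*Proof.* Write $\sigma=\ln s$. By (13) and continuity, $\zeta(s)>s$ holds exactly when
$$\Lambda_s(\gamma,s)<d\quad\text{for some }\gamma\in[1,\sqrt s].\tag{26}$$
The set of such $s$ is open. It contains $81$, since $\Lambda_{81}(9,81)=18\ln81<80$. It contains no $s\le4$, since otherwise Lemma 7 would contradict Lemmas 2 and 3.

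Suppose that (26) holds, so that $\sigma>1$. The first inequality in (11) gives
$$0>\Lambda_s(\gamma,s)-d>\gamma^2\Big(\frac{2\sigma}\gamma+2\ln\gamma-\sigma-1\Big).$$
If $\gamma\le2$, the bracket is at least $2/\gamma+2\ln\gamma-2\ge0$. For any $\gamma$ the bracket is at least $1+2\ln\sigma-\sigma$, which is concave and nonnegative at $\sigma=1$ and $\sigma=3.5$. So (26) forces $\gamma>2$ and $\sigma>3.5$.

Now increase $s$, keeping $\beta=\gamma/\sqrt s$ fixed. We have
$$\frac{\Lambda_s(\gamma,s)-d}s=\frac{2\beta\sigma}{\sqrt s}+\int_{\beta^2}^1\frac{\sqrt{(x-1/s)(x-\beta^2)}}x\,dx-1+\frac1{s^2}.$$
Since $\beta^2>1/s$, the derivative with respect to $s$ is at most
$$\frac{\gamma(2-\sigma)+\ln(1/\beta)}{s^2}\le\frac{2(2-\sigma)+\sigma/2}{s^2}<0 .$$
Thus (26) persists for all larger $s$, which proves the claims about $s^*$. The asymptotic formula follows from (12). ∎

Appendix A gives equations for $s^*$. Their numerical solution is $s^*\approx60.1$, that is, $\mathcal K^*\approx0.871$.

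Lemma 6 needs only stationarity. It therefore also covers numerical least squares solvers that stop at a local minimum.

**Corollary 1.** *If $0<\mathcal K(M)\le1-1/s^*$, in particular if $0<\mathcal K(M)\le0.969$, then every stationary point of the least squares objective satisfies $1+\mathcal D<t^2$.*

*Proof.* Apply Lemmas 1, 3 and 6 and Theorem 3 with $s=t$. ∎

## 6 Inconsistency reduction and order preservation

In [8] a procedure is called *regular* if $\mathcal K=0$ implies $\mathcal D=0$. It *follows the inconsistency* if two conditions hold. First, $\mathcal K\to0$ implies $\mathcal D\to0$. Second, for each inconsistent $M$ there is $\kappa\in(0,\mathcal K(M))$ such that every $M'$ with $\mathcal K(M')\le\mathcal K(M)-\kappa$ has a smaller discrepancy. Here each matrix is compared with its own ranking.

**Theorem 4.** *Both procedures are regular and follow the inconsistency with respect to $\mathcal K$, with estimates independent of $n$. Writing $k=1-(1+\mathcal D(M,\mu))^{-1/2}$, one may take*
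$$\kappa=\mathcal K(M)-k\quad\text{(Least Squares)},\qquad\kappa=\mathcal K(M)-\min\{k,\mathcal K^*\}\quad\text{(Chi Squares)}.$$

*Proof.* Regularity was noted in Sec. 2.2, and the convergence follows from Theorems 1–3. For inconsistent $M$ we have $k>0$, so $\kappa<\mathcal K(M)$. The strict bounds of Theorems 1–3 give $\kappa>0$.

Let $\mathcal K(M')\le\mathcal K(M)-\kappa$. Either $M'$ is consistent, or the same bounds give
$$1+\mathcal D(M',\mu')<(1-k)^{-2}=1+\mathcal D(M,\mu).\qquad∎$$

Bana e Costa and Vansnick [1] formulated two conditions of order preservation. The first (POP) asks that $m_{ij}>1$ imply $\mu_i>\mu_j$. The second (POIP) asks that $m_{ij}>m_{kl}>1$ imply $\mu_i/\mu_j>\mu_k/\mu_l$.

For the eigenvector and the geometric mean these conclusions hold when $m_{ij}>t$ and when $m_{ij}/m_{kl}>t^2$, respectively [8, 9]. For our two procedures the first margin survives and the second does not. Part (a) below is the row dominance principle (cf. [12]) and is included for comparison.

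**Theorem 5.** *Let $\mu$ be a least squares or chi squares ranking of $M$.*

*(a) If $m_{ij}>t$, then $\mu_i>\mu_j$.*

*(b) For the Chi Squares Method assume $\mathcal K(M)\le\mathcal K^*$. If $m_{ij}/m_{kl}>t^4$, then $\mu_i/\mu_j>\mu_k/\mu_l$.*

*(c) For either method, every $t>1$ and every $n\ge6$, the implication in (b) fails if $t^4$ is replaced by a smaller constant, even when $m_{ij}>m_{kl}>1$ is required.*

*Proof.* (a) The assumption gives $m_{ik}>m_{jk}$ and $m_{ki}<m_{kj}$ for all $k$. For the Chi Squares Method the claim follows from the stationarity equation
$$\mu_i^2=\frac{\sum_k(1+m_{ik}^2)\mu_k}{\sum_k(1+m_{ki}^2)/\mu_k}.$$

Consider the Least Squares Method. If $\mu_i<\mu_j$, exchanging these two weights preserves $\sum_{k,l}(\mu_k/\mu_l)^2$ and strictly increases $\sum_{k,l}m_{kl}\mu_k/\mu_l$. This contradicts minimality. If $\mu_i=\mu_j$, then $p_i=p_j$, $q_i=q_j$, $A_i>A_j$ and $B_i<B_j$. This contradicts (2).

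(b) By Theorems 1–3, $\ \mu_i/\mu_j\ge m_{ij}/t^2>t^2m_{kl}\ge\mu_k/\mu_l$.

(c) Use (10) with $1<c<t^4$. Then $m_{24}/m_{35}=t^4/c$, and $m_{24}>m_{35}>1$ for large $N$. By Lemma 5, the ratio of $\mu_2/\mu_4$ to $\mu_3/\mu_5$ tends to $1/c<1$. Finally, $c$ may be taken arbitrarily close to $1$. ∎

## 7 Summary

Koczkodaj's index controls the discrepancy of the Least Squares and Chi Squares Methods for any number of concepts, but less tightly than that of the Eigenvector Method. For the Least Squares Method the factor $t$ becomes exactly $t^2$ once $n\ge4$. The Chi Squares Method has the same guarantee up to $\mathcal K^*$ and a strictly worse one beyond it. The margin that secures the order of intensities rises from $t^2$ to $t^4$ (for the Chi Squares Method, as long as $\mathcal K\le\mathcal K^*$).

The matrices that show sharpness have unbounded entries, and those of Lemma 7 also have unbounded size. The upper bounds remain valid on a restricted judgment scale such as $[1/9,9]$, but the best constants there are not determined here. Nor is the exact chi squares bound for a fixed $n$ when $\mathcal K>\mathcal K^*$.

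## Appendix A. Equations for the threshold

At $s=s^*$, continuity gives $\min_\gamma\Lambda_s(\gamma,s)=d$. The minimizer is interior, by the argument in Step 1 of Lemma 7.

The substitution $w=1+(\gamma^2-1)\cosh^2\theta$ evaluates the integrals in (23) and (24). Writing $\theta$ for the value corresponding to $w=s$, we find that $s^*$ satisfies
$$\gamma^2=1+\frac{s-1}{\cosh^2\theta},\qquad\tanh\theta+\frac\theta{\cosh^2\theta}=1+\frac1s,\qquad\gamma\theta-\operatorname{artanh}\frac{\tanh\theta}\gamma=\ln s .$$
Solving numerically in the range given by Theorem 3 yields $\theta\approx0.659$, $\gamma\approx6.36$ and $s^*\approx60.1$. These decimal values are not used in any proof.
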